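# ACCELERATION WITH SUFFICIENT DESCENT AND BOUNDED DIRECTIONS UNDER EVERY WOLFE LINE SEARCH, FOR FUNCTIONS WITH LIPSCHITZ HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conjugate gradient methods are often made strongly globally convergent by enforcing sufficient descent and a bound $\|d_k\|\le\bar c\|g_k\|$. The resulting complexity bounds are those of steepest descent. We construct a direction rule with both properties that is accelerated under every Wolfe line search, for any Wolfe parameters. It stores a fixed number of vectors and uses gradients only at accepted iterates. If the objective is bounded below and has Lipschitz gradient and Hessian, an iterate with gradient norm at most $\epsilon$ is found in $O(\epsilon^{-7/4})$ iterations, without convexity. If the iterates converge to a point where the Hessian is locally Lipschitz and positive definite with condition number $\kappa$, the R-linear factor is at most $\exp(-c/\sqrt\kappa)$. The constants are independent of the dimension, but large.

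**Keywords:** conjugate gradient method; sufficient descent condition; strongly global convergence; Wolfe line search; iteration complexity

**2010 MR Subject Classification:** 90C30; 65K10; 90C60

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is continuously differentiable and need not be convex. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. A line search method generates

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k.\tag{1.2}$$

In conjugate gradient (CG) methods, $d_k$ is formed from $g_k$ and a few stored vectors. The steplength is left to a separate routine, which may return any $\alpha_k>0$ satisfying the Wolfe conditions

$$f(x_k+s_k)-f(x_k)\le\rho g_k^Ts_k,\tag{1.3}$$

$$g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\tag{1.4}$$

with $0<\rho<\sigma<1$.

For nonconvex functions, the classical convergence theorems give $\liminf\|g_k\|=0$; see Gilbert and Nocedal [2] and Hager and Zhang [3]. Dong, He, Kong and Li [1] modified a method of Yao, Wei and Huang [4] so that

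$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad\|d_k\|\le\bar c\|g_k\|\tag{1.5}$$

for positive constants $c_1$ and $\bar c$. Their DHS method therefore has the strongly global convergence property $\lim\|g_k\|=0$, with no restriction on $\sigma$.

Steepest descent also satisfies (1.5), and the known complexity bounds do not separate such methods from it. The bound for reaching $\|g_k\|\le\epsilon$ under (1.5) is $O(\epsilon^{-2})$ [5]. The same order is obtained for recent restarted CG methods [6–8], and it is essentially sharp for steepest descent [9].

When the Hessian is Lipschitz continuous, other methods do better. Carmon, Duchi, Hinder and Sidford [10] and Royer, O'Neill and Wright [11] obtained $O(\epsilon^{-7/4})$ up to logarithms. Li and Lin [12] removed the logarithm, and Marumo and Takeda [13] gave a parameter-free heavy-ball method. This is the best dimension-free order known to us for first-order methods. For convex functions, Karimi and Vavasis [14] accelerated CG by switching to accelerated gradient steps. All these methods prescribe their own steplengths or evaluate derivatives in an inner loop, and they do not enforce (1.5).

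In this paper we obtain acceleration inside the framework (1.2)–(1.5), however the Wolfe steps are selected. One direction rule, which needs no problem constants, has three properties.

- It is strongly globally convergent if $f$ is bounded below and has Lipschitz gradient (Theorem 3.1).
- It needs $O(\epsilon^{-7/4})$ iterations if the Hessian is also Lipschitz continuous (Theorem 3.2).
- When it converges to a nondegenerate minimizer with locally Lipschitz Hessian, its rate has the square-root dependence on the condition number familiar from linear CG (Theorem 3.3).

An iteration means one line search. The rule is not a two-term CG formula, and we do not claim finite termination on quadratics. Its constants were chosen to keep the proof short and are not meant for computation.

Section 2 presents the method and Section 3 analyzes it. Section 4 shows that the DHS method can need order $\epsilon^{-2}$ iterations under the same assumptions.

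## 2 A New Method and Its Properties

The DHS method takes $d_k=-g_k$ unless

$$s_{k-1}^Ty_{k-1}>\varepsilon_1\|s_{k-1}\|\|y_{k-1}\|.\tag{2.1}$$

When (2.1) holds, it takes

$$d_k=-g_k+\frac{g_k^T(g_k-\vartheta_kg_{k-1})\,d_{k-1}+\vartheta_k(g_k^Td_{k-1})\,g_{k-1}}{\max\{d_{k-1}^Ty_{k-1},\ \lambda|g_k^Td_{k-1}|\}},\qquad\vartheta_k=\frac{\|g_k\|}{\|g_{k-1}\|},\tag{2.2}$$

where $\lambda>1$. This leads to the following question.

*Can a rule that satisfies (1.5), and has no say in the steplength, attain the accelerated complexity bound for nonconvex functions?*

Our answer rests on a different use of the test (2.1): a pair $(s,y)$ that passes it can serve as a *brake* on the line search. If $z^Ty=0$, then $z$ and $s$ are almost conjugate. Adding a multiple of $s$ to the direction $z$ adds a known amount of curvature, which fixes every Wolfe step up to a constant factor. The side effect is a gradient component along $y$. By (2.1), this component can be reduced by steps along $\pm s$ that respect (1.5).

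Short braked steps measure Hessian-vector products while hardly changing the rest of the gradient. We feed these products into a Chebyshev recurrence. It ends with a stiffer brake, a step that reduces the gradient, or a direction of small curvature along which every Wolfe step is long.

Several ingredients are known. Using gradient differences to compensate for inexact searches goes back to Dixon [15]. The alternative between residual reduction and small curvature appears in [10, 11], and restarting according to the distance travelled appears in [12]. Our recurrence is the undamped heavy-ball iteration (compare [13]), and (3.14) below is a form of the conserved energy of the leapfrog scheme [16].

Fix

$$a=1-\sigma,\qquad\varepsilon_1=\frac a8,\qquad B=\frac{10^{10}}a,\qquad\bar c=\frac{25B}{\varepsilon_1}=\frac{2\cdot10^{12}}{a^2}.\tag{2.3}$$

For comparison, the value $\varepsilon_1=10^{-12}$ used in [1] gives $\bar c\approx2\cdot10^{12}$ there.

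Let $g$ denote the gradient at the current iterate, and let $\operatorname{sgn}0=1$. A vector $d\ne0$ is *admissible* if $-g^Td\ge\|g\|\|d\|/\bar c$.

A *move along $d$* is one iteration (1.2) with an arbitrary Wolfe step and

$$d_k=\begin{cases}\|g\|^2d/(-g^Td),&d\text{ admissible},\\-g,&\text{otherwise}.\end{cases}\tag{2.4}$$

We write $s$ and $y$ for the step and gradient difference of the latest move. If $d$ was admissible, we write $s=td$. The method stops at a zero gradient.

Moves are grouped into *cycles*, each with a radius $D>0$. A move *terminates* its cycle in three situations: $d$ was not admissible, the total length of the steps in the cycle now exceeds $D$, or the move is made in Step 5 below. Control then passes at once to Step 1.

Given $w$ and $P$ from Step 2, to *release* means: while $|w^Tg|>\|Pg\|/(10B)$, move along $-\operatorname{sgn}(w^Tg)w$.

**Algorithm 2.1**

**Step 1** (new cycle). Set $h=g$.

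**Step 2** (new stage). Move along $-g/\|g\|-\operatorname{sgn}(g^Th)h/\|h\|$. While $s^Ty\le\varepsilon_1\|s\|\|y\|$, move along $-y$. Then set

$$w=\frac s{\|s\|},\quad v=\frac y{\|s\|},\quad\gamma=w^Tv,\quad\ell=B\gamma,\quad P=I-\frac{vv^T}{\|v\|^2},$$

and release.

**Step 3** (new phase). Set $r_{-1}=r_0=Pg$, $A=\|r_0\|$, $p_0=z_{-1}=z_0=h_{-1}=h_0=0$ and $j=1$.

**Step 4** (two probes). Set

$$p_j=p_{j-1}-r_{j-1}/\ell,\qquad z_j=z_{j-1}+p_j,\qquad\tau_j=j(j+1)/(2\ell).$$

For $b=BA\tau_j$ and then for $b=-BA\tau_j$, do the following.

- Move along $z_j+bw$, and set $\hat h=y/t-bv$ and $h=\hat h-2h_{j-1}+h_{j-2}$.
- If $\|h\|>A$, go to Step 2. Otherwise the probe *passes*; release.

Let $h_j$ be the mean of the two vectors $\hat h$, and set $r_j=r_0+Ph_j$.

**Step 5** (long step). If $p_j^T(r_j-r_{j-1})\le A\|p_j\|^2/D$, move along $p_j$.

**Step 6** (reduction). If $r_0^Tr_j<A^2/2$, move along $z_j+64A\sqrt{\tau_j/\gamma}\,w$, release, and go to Step 3. Otherwise increase $j$ by one and go to Step 4.

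The radius is either fixed or set by the *dyadic rule*: whenever $k=2^i$, $i=0,1,\dots$, abandon the current cycle, put $D=2^{-2i/7}$, and go to Step 1.

The algorithm keeps a fixed number of vectors. Outside the line search, it needs $O(n)$ operations per iteration and evaluates nothing.

**Lemma 2.1** For every objective and every choice of steps, Algorithm 2.1 satisfies

$$g_k^Td_k=-\|g_k\|^2,\qquad\|d_k\|\le\bar c\|g_k\|.\tag{2.5}$$

**Proof** This follows from (2.4) and the definition of admissibility. ∎

## 3 Convergence Analysis

Let $\Omega=\{x:f(x)\le f(x_1)\}$ and $\Delta=f(x_1)-\inf f$.

**Assumption 3.1** $\Delta$ is finite, and $\nabla f$ is $L$-Lipschitz on an open convex set containing $\Omega$.

**Assumption 3.2** Assumption 3.1 holds, and on the same set $\nabla^2f$ exists and is $M$-Lipschitz, where $M>0$.

**Theorem 3.1** Under Assumption 3.1, Algorithm 2.1 either stops at a stationary point or satisfies $\lim\|g_k\|=0$.

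**Proof** This is the standard argument, as in [1]. By (1.4) and (2.5), $a\|g_k\|^2\le d_k^Ty_k\le L\alpha_k\bar c^2\|g_k\|^2$. Hence (1.3) gives

$$f(x_k)-f(x_{k+1})\ge\frac{\rho a}{L\bar c^2}\|g_k\|^2.\tag{3.1}$$

Summing over $k$ proves the claim. ∎

From now on, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\rho$ and $\sigma$. The number $\eta>0$ is sufficiently small in terms of $\rho$ and $\sigma$. The constants in the lemmas do not depend on $\eta$.

A *window* consists of the first $N\ge1$ moves of a cycle, provided that none of them terminates it. Suppose that $0<\epsilon\le\|g\|\le G$ at its $N+1$ iterates, and put $\Lambda=1+\log(G/\epsilon)$. We treat two cases together.

**Case I.** Assumption 3.2 holds and $MD^2\le\eta\epsilon$. Put $\delta=MD$.

**Case II.** The iterates lie in a ball of radius $R$ about a stationary point $x^*$. On this ball $0\prec\mu I\preceq\nabla^2f\preceq LI$ and $\nabla^2f$ is $M$-Lipschitz, with $MLR\le\eta\mu^2$. Put $\delta=2MR$. On this ball we have the standard inequalities

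$$2\mu\big(f(x)-f(x^*)\big)\le\|\nabla f(x)\|^2\le2L\big(f(x)-f(x^*)\big).\tag{3.2}$$

A *mean Hessian* is a weighted average of Hessians over the convex hull of the iterates of the window. In both cases, any two mean Hessians differ by at most $\delta$ in norm. For a move $s=td$ in the window, Taylor's formula and (1.3)–(1.4) give mean Hessians $H'$ and $H''$, averaged over that step, such that

$$y=H's,\qquad t\,d^TH'd\ge a|g^Td|,\qquad t\,d^TH''d\le2(1-\rho)|g^Td|.\tag{3.3}$$

Here $g$ is the gradient before the move.

Lemmas 3.1–3.5 concern a window in either case. Their assertions of admissibility also cover the direction chosen immediately after the window, because it is computed from data in the window.

**Lemma 3.1** The directions in Step 2 before the release are admissible, and there are $O(\Lambda)$ of them. When the loop is completed, $\gamma\le L$ and $\delta=O(\eta\gamma)$. We have $\gamma\ge a\epsilon/(2D)$ in Case I and $\gamma\ge\mu$ in Case II. If $(s^0,y^0)$ is the first pair of the stage, then

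$$\gamma\ge\frac{\varepsilon_1}2\,\frac{\|y^0\|}{\|s^0\|}.\tag{3.4}$$

**Proof** The first direction has cosine at least $1/\sqrt2$ with $-g$. Suppose that a move has cosine at least $1/2$ and its pair fails (2.1). Then

$$\tfrac12a\|g\|\|s\|\le s^Ty\le\varepsilon_1\|s\|\|y\|,$$

so $\|y\|\ge4\|g\|$. The new gradient $g+y$ has norm at least $3\|g\|$, and its cosine with $y$ is at least $3/5$. By induction all the directions are admissible, and the number $\nu$ of failures is $O(\Lambda)$.

By (3.3), $\gamma=w^TH'w\le L$. In Case I, the last move gives $\gamma\ge a3^\nu\epsilon/(2D)$. In Case II, $\gamma\ge\mu$, and $3^\nu\le\sqrt{L/\mu}$ by (3.2) and the decrease of $f$. In both cases $3^\nu\delta=O(\eta\gamma)$. In particular, $\nu\delta\le\gamma$.

Let $(s,y)$ and $(s',y')$ be consecutive pairs in the loop, so that $s'$ is parallel to $y$. Since mean Hessians are symmetric,

$$\|s\|\|y'\|\ge|s^Ty'|\ge|y^Ts'|-\delta\|s\|\|s'\|=\|y\|\|s'\|-\delta\|s\|\|s'\|.$$

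Thus the ratio $\|y\|/\|s\|$ falls by at most $\delta$ at each repetition. It follows that $\|y^0\|/\|s^0\|\le\|v\|+\nu\delta\le2\gamma/\varepsilon_1$. ∎

For every mean Hessian $H'$ and every vector $g$,

$$\|H'w-v\|\le\delta,\qquad\|g\|\le\frac2{\varepsilon_1}\big(\|Pg\|+|w^Tg|\big).\tag{3.5}$$

For the second inequality, write $g=Pg+\beta v$. Then $|\beta|\gamma\le\|Pg\|+|w^Tg|$, and $\|v\|\le\gamma/\varepsilon_1$ by (2.1).

**Lemma 3.2** Let a release begin with $|w^Tg|=\xi$, and put $q=\max\{\sigma,1-\rho\}$. Its directions are admissible, and each move multiplies $|w^Tg|$ by at most $q$. It has $O(\Lambda)$ moves, of total length $O(\xi/\gamma)$, and it changes $Pg$ by at most $\delta$ times the length travelled. If it is completed in $\nu\ge1$ moves, then $\|Pg\|=O(q^\nu\xi)$ at its end.

**Proof** Before each move, $\|Pg\|<10B|w^Tg|$. So (3.5) gives $\|g\|\le\bar c|w^Tg|$, which is admissibility.

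By (3.3), the length of the move satisfies $t\le2(1-\rho)|w^Tg|/(\gamma-\delta)$. The new derivative along the unit search direction is at least $-\sigma|w^Tg|$. It is at most

$$-|w^Tg|+t(\gamma+\delta)\le\big(1-2\rho+O(\eta)\big)|w^Tg|\le(1-\rho)|w^Tg|.$$

This proves the contraction and the bound on the length. The number of moves is $O(\Lambda)$ because $\epsilon/\bar c\le|w^Tg|\le G$ before each of them. Since $Pv=0$, (3.5) gives $\|Py\|\le\delta t$. The last assertion follows by applying these bounds to the final move. ∎

We now examine one phase. Let $H$ be the Hessian at its first iterate, and put

$$\theta=10^{-6}a,\qquad\omega_j=\min\{j\delta,\ MA\tau_j\}.$$

A phase begins after a release, so (3.5) gives $\varepsilon_1\epsilon/3\le A\le G$. The vectors $r_j$, $p_j$ and $z_j$ all lie in the range of $P$.

**Lemma 3.3** Whenever Step 4 is entered with index $j$, we have

$$r_0^Tr_i\ge A^2/2\ \text{ and }\ \|r_i\|\le7A\quad(-1\le i<j),\qquad\|r_{j-2}\|\le2A.\tag{3.6}$$

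If $j\ge2$, then also

$$A\tau_j\le192D,\qquad\text{and in Case II}\quad\mu\tau_j\le192.\tag{3.7}$$

The probes are admissible. A probe of index $j$ that passes satisfies

$$\|Py\|\le\frac{1472A}{Bj(j+1)},\tag{3.8}$$

and together with its release it consists of $O(1)$ moves of total length $O(A/\ell)$.

**Proof** We use induction on $j$. For $j=1$, (3.6) is immediate. Assume (3.6)–(3.7) for $j$, and the assertions about all earlier probes.

*Consequences of the hypotheses.* We have

$$(\delta+\omega_j)\tau_j=O(\eta).\tag{3.9}$$

For $j=1$, this follows from $\delta=O(\eta\gamma)$. For $j\ge2$, (3.7) bounds the left side by $O(MD^2/A)$ in Case I. It bounds it by $O(MLR/\mu^2)$ in Case II, where $A\le LR$.

Since $p_j=-\ell^{-1}\sum_{i=0}^{j-1}r_i$ and $z_j=-\ell^{-1}\sum_{i=0}^{j-1}(j-i)r_i$, (3.6) gives

$$-r_0^Tp_j\ge\frac{jA^2}{2\ell},\quad\|p_j\|\le\frac{7jA}\ell,\quad-r_0^Tz_j\ge\frac{\tau_jA^2}2,\quad\|z_j\|\le7\tau_jA.\tag{3.10}$$

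Summing (3.8) and using Lemma 3.2, we find that so far in the phase

$$\|Pg-r_0\|\le2944A/B+O(\delta jA/\ell)\le\theta A.\tag{3.11}$$

This estimate also covers each probe of index $j$ and its release, once (3.8) and the length bound have been proved for it.

*Braked moves.* Consider $d=z_j+bw$ with $|b|\le BA\tau_j$, just after a release. Then $\|g\|\le3A/\varepsilon_1$ and $|b\,w^Tg|\le0.11A^2\tau_j$. By (3.10)–(3.11),

$$\tfrac14A^2\tau_j\le-g^Td\le8A^2\tau_j,\qquad\|d\|\le(B+7)A\tau_j.$$

Hence $d$ is admissible.

Suppose in addition that $\|PH'z_j\|\le24A$ for all mean Hessians $H'$, and that $\gamma b^2=mA^2\tau_j$ with $m\ge400$. Since $v^Tz_j=0$, (3.5) and (3.9) give

$$|d^TH'd-\gamma b^2|\le168A^2\tau_j+2\delta|b|\|z_j\|+\delta b^2\le169A^2\tau_j.$$

So $d^TH'd$ lies between $mA^2\tau_j/2$ and $2mA^2\tau_j$. By (3.3), a move along $d$ in the window has

$$\frac a{8m}\le t\le\frac{32}m.\tag{3.12}$$

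*The probes.* By (3.3), (3.5) and (3.9), each probe of index $i\le j$ satisfies

$$\|\hat h-H'z_i\|=O(\eta A)\quad\text{for all mean Hessians }H'.\tag{3.13}$$

Let a probe of index $j$ pass. Then

$$P\hat h=Ph+2r_{j-1}-r_{j-2}-r_0$$

has norm at most $23A$, so $\|PH'z_j\|\le24A$. Thus (3.12) applies with $m=Bj(j+1)/2$. Since $Py=tP\hat h$, we obtain (3.8). Moreover, $t\|d\|=O(A/\ell)$ and

$$|w^Ty|\le t\big(\delta\|z_j\|+(\gamma+\delta)|b|\big)=O(A).$$

By Lemma 3.2, the following release has length $O(A/\ell)$, so (3.11) persists. This release starts with $|w^Tg|=O(A)$ and has $\|Pg\|\ge A/2$ throughout. It therefore takes $O(1)$ moves.

*The energy identity.* Suppose that both probes pass. All iterates of the phase so far are within $O(jA/\ell)$ of its first iterate. The Hessians along these steps therefore differ from $H$ by

$$O\big(\min\{\delta,\ MjA/\ell\}\big)=O(\omega_j/j).$$

In the mean defining $h_i$, the terms $bv$ cancel, and so do the terms $bHw$. Hence the errors $e_i=r_i-r_0-PHz_i$ satisfy

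$$\|e_i\|=O(\omega_j\tau_jA/j)=O(\eta A/j),\qquad-1\le i\le j.$$

The factor $1/j$ is what the short steps have gained. For $0\le i<j$, the recurrence gives

$$\begin{aligned}\ell\big(p_{i+1}^THp_{i+1}-p_i^THp_i\big)&=-r_i^TH(z_{i+1}-z_{i-1})\\&=-r_i^Tr_{i+1}+r_i^Tr_{i-1}+r_i^T(e_{i+1}-e_{i-1}).\end{aligned}$$

Summing over $i$, we get

$$\ell\,p_j^THp_j+r_j^Tr_{j-1}=\big(1+O(\eta)\big)A^2.\tag{3.14}$$

By (3.10), $\|p_j\|\ge A\tau_j/(2j)$. Hence $\|e_i\|=O(\omega_j\|p_j\|)$, and

$$\big|p_j^T(r_j-r_{j-1})-p_j^THp_j\big|=O(\omega_j)\|p_j\|^2=O(\eta A^2/\ell).\tag{3.15}$$

*Closing the induction.* Suppose that the test in Step 5 fails. Then $p_j^T(r_j-r_{j-1})>0$, and (3.14)–(3.15) give $r_j^Tr_{j-1}\le2A^2$. The same bound holds for $r_{j-1}^Tr_{j-2}$, by the preceding index or, for $j=1$, by definition. Both probes passed, so $\|r_j-2r_{j-1}+r_{j-2}\|\le A$. Taking the inner product with $r_{j-1}$ yields

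$$2\|r_{j-1}\|^2\le4A^2+A\|r_{j-1}\|.$$

Therefore $\|r_{j-1}\|\le2A$, and then $\|r_j\|\le7A$.

By (3.14)–(3.15), both $\ell p_j^THp_j$ and $\ell p_j^T(r_j-r_{j-1})$ are now at most $16A^2$. Also $\ell\|p_j\|^2\ge A^2\tau_j/4$. The failure of the test thus gives $A\tau_j\le64D$. In Case II we also get $\mu\tau_j\le64$. Since $\tau_{j+1}\le3\tau_j$, (3.7) holds for $j+1$. Finally, index $j+1$ is reached only if $r_0^Tr_j\ge A^2/2$, which completes (3.6). ∎

**Lemma 3.4** The three exits from a phase have the following properties.

(i) If a probe does not pass and the next stage completes its loop, the new value of $\gamma$ is at least twice the old one.

(ii) The direction in Step 5 is admissible and satisfies $-g^Tp_j\ge A\|p_j\|/18$.

(iii) The direction in Step 6 is admissible. If the next phase begins with $\|Pg\|=A^+$, then $A^+\le(1-\theta)A$, and the completed phase has $O(j+\log(A/A^+))$ moves.

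**Proof** (i) Put $u=z_j-2z_{j-1}+z_{j-2}=-r_{j-1}/\ell$. Then $\|u\|\le7A/\ell$ and $\|h\|>A$. By (3.13), $\|h-H'u\|=O(\eta A)$ for all mean Hessians.

The first step $s^0$ of the next stage satisfies $|h^Ts^0|\ge\|h\|\|s^0\|/\sqrt2$. Writing $y^0=H's^0$, we obtain

$$|u^Ty^0|=|(H'u)^Ts^0|\ge A\|s^0\|/2.$$

So $\|y^0\|/\|s^0\|\ge\ell/14$. By (3.4), the new value is at least $\varepsilon_1B\gamma/28\ge2\gamma$.

(ii) This follows from (3.10), (3.11) and $\|g\|\le3A/\varepsilon_1$.

(iii) Since $\gamma\tau_j\ge1/B$, the coefficient $b=64A\sqrt{\tau_j/\gamma}$ is at most $BA\tau_j$. The move is therefore admissible, and (3.12) applies with $m=2^{12}$. Thus $2^{-15}a\le t\le2^{-7}$.

We have $r_0^T(r_j-r_0)<-A^2/2$ and $\|r_j-r_0\|\le8A$. Hence

$$\|r_0+t(r_j-r_0)\|\le A\sqrt{1-t+64t^2}\le(1-t/4)A\le(1-7\theta)A.$$

By (3.5) and (3.13), $Py=t(r_j-r_0)+O(\eta A)$. After the move, $|w^Tg|=O(\gamma\tau_jA)=O(j^2A)$. The release therefore changes $Pg$ by $O(\delta\tau_jA)=O(\eta A)$. Together with (3.11), this gives $A^+\le(1-\theta)A$.

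If the release has $\nu\ge1$ moves, Lemma 3.2 gives $A^+=O(q^\nu j^2A)$. So $\nu=O(j+\log(A/A^+))$. The probes and their releases account for $O(j)$ further moves. ∎

**Lemma 3.5** The number of moves in a window satisfies

$$N=O\big(1+\sqrt{LD/\epsilon}\big)\ \text{ in Case I},\qquad N=O\big(\Lambda\sqrt{L/\mu}\big)\ \text{ in Case II}.$$

**Proof** Within a stage, the values of $A$ lie in $[\varepsilon_1\epsilon/3,\,G]$, and each is at most $1-\theta$ times the preceding one. So the stage has $O(\Lambda)$ phases. The logarithms in Lemma 3.4(iii) telescope, and an unfinished phase has $O(j+\Lambda)$ moves. The stage therefore has $O(\Lambda+\sum j)$ moves, where the sum runs over the last indices of its phases. From stage to stage, $\gamma$ at least doubles and never exceeds $L$.

In Case I, (3.7) gives $j=O(1+\sqrt{\gamma D/A})$. By a geometric sum, a stage has $O(\Lambda+\sqrt{\gamma D/\epsilon})$ moves. Each move satisfies $a\|g\|/\bar c\le\|y\|\le LD$, so we may take $G=O(LD)$. Then $\Lambda$ and the number of stages are both $O(\log(2+LD/\epsilon))$. Summing over the stages gives

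$$N=O\big(\log^2(2+LD/\epsilon)+\sqrt{LD/\epsilon}\big)=O\big(1+\sqrt{LD/\epsilon}\big).$$

In Case II, $j=O(\sqrt{\gamma/\mu})$, so a stage has $O(\Lambda\sqrt{\gamma/\mu})$ moves. The sum over the stages is again geometric. ∎

We can now prove the main result.

**Theorem 3.2** Suppose that Assumption 3.2 holds, and let the steps of Algorithm 2.1 be arbitrary Wolfe steps.

(i) Let $0<\epsilon\le\min\{L^2/M,\ \Delta^{2/3}M^{1/3}\}$, and fix $D=\sqrt{\eta\epsilon/M}$ with $\eta=\eta(\rho,\sigma)$ as above. Then an iterate with $\|g_k\|\le\epsilon$ is reached within

$$O\big(\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}\big)$$

iterations.

(ii) Under the dyadic rule, for every power of two $N\ge N_0(\rho,\sigma)$, either the method has stopped at a stationary point by iteration $2N$, or

$$\min_{N\le k\le2N}\|g_k\|=O\big((L+M+\Delta)N^{-4/7}\big).$$

**Proof** Let $MD^2\le\eta\epsilon$. Consider $N$ consecutive moves with radius $D$, beginning at Step 1, whose iterates all have $\|g\|\ge\epsilon$.

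We claim that every terminated cycle among them has total length at least $cD$. The moves before the terminating one, if there are any, form a window of Case I. So the terminating direction is admissible. Either the total length exceeds $D$ and the claim holds, or the last move is made in Step 5 and the total length is at most $D$.

In the latter situation, $\omega_j=O(MD)$: for $j=1$ this holds by definition, and for $j\ge2$ by (3.7). The Hessians along the last step are within $MD$ of $H$. By (3.15) and the test in Step 5, this step satisfies

$$s^Ty\le\big(A/D+O(MD)\big)\|s\|^2=O(A/D)\|s\|^2.$$

On the other hand, (1.4) and Lemma 3.4(ii) give $s^Ty\ge aA\|s\|/18$. Thus $\|s\|\ge cD$, which proves the claim.

By (1.3) and (2.5), each move decreases $f$ by at least $\rho\epsilon\|s\|/\bar c$. So there are $O(\Delta/(\epsilon D))$ terminated cycles. Lemma 3.5 now gives

$$N\le C\Big(1+\frac\Delta{\epsilon D}\Big)\Big(1+\sqrt{\frac{LD}\epsilon}\Big).\tag{3.16}$$

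Substituting $D=\sqrt{\eta\epsilon/M}$ proves (i).

For (ii), the moves from $x_N$ to $x_{2N}$ have $D=N^{-2/7}$. Put $K=\max\{M/\eta,\ L,\ 4C\Delta\}$ and $\epsilon=KN^{-4/7}$, so that $MD^2\le\eta\epsilon$. If $\|g_k\|\ge\epsilon$ for all $N\le k\le2N$, then (3.16) gives

$$N\le2CN^{1/7}+N/2.$$

This is false once $N^{6/7}>4C$. ∎

The same algorithm is also accelerated near a nondegenerate minimizer.

**Theorem 3.3** Let Algorithm 2.1, with the dyadic rule and arbitrary Wolfe steps, generate an infinite sequence converging to a stationary point $x^*$. Suppose that $\nabla^2f$ is Lipschitz continuous near $x^*$, and that $\nabla^2f(x^*)$ is positive definite with condition number $\kappa$. Then

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\exp(-c/\sqrt\kappa),$$

where $c>0$ depends only on $\rho$ and $\sigma$.

**Proof** Choose a ball as in Case II with $L/\mu=4\kappa$. All late iterates lie in it. Put $\Delta_k=f(x_k)-f(x^*)$. By (3.1)–(3.2), $\Delta_k$ tends to zero geometrically. Hence so do $\|g_k\|$ and $\sum_{i\ge k}\|s_i\|$, whereas $D$ is of order $k^{-2/7}$.

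Consider the cycle that begins at a large power of two $k_0$. We show by induction on its moves that none terminates it. Its length stays below $D$, and its directions are admissible by Lemmas 3.1–3.4. In Case II, (3.7) and the definition of $\omega_j$ give $\omega_j=O(\eta\mu)$. So (3.15) yields

$$p_j^T(r_j-r_{j-1})\ge\tfrac12\mu\|p_j\|^2>A\|p_j\|^2/D,$$

and no move is made in Step 5.

Thus the first $N$ moves form a window for every $1\le N\le k_0$. Take $\epsilon$ and $G$ to be the least and greatest gradient norms in it. Lemma 3.5 gives $\epsilon\le G\exp(1-cN/\sqrt\kappa)$. By (3.2) and the decrease of $f$,

$$\Delta_{k_0+N}\le4e^2\kappa\exp(-2cN/\sqrt\kappa)\,\Delta_{k_0}.$$

At most $1+\log_2k$ such cycles begin by iteration $k$. The factors $4e^2\kappa$ therefore multiply to a quantity bounded by a polynomial in $k$, which disappears on taking $k$th roots. Since $\mu\|x_k-x^*\|^2\le2\Delta_k$, the result follows. ∎

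## 4 Comparison with the DHS Method

We compare the two methods in the worst case rather than numerically. The following example shows that the bound of Theorem 3.2 fails for the DHS method.

**Proposition 4.1** Consider the DHS method with $\lambda=10$, $0<\varepsilon_1\le0.9$, $\rho=10^{-3}$ and any $\sigma\in(\rho,1)$. For every $0<\epsilon\le0.1$, there is a convex function on $\mathbb R^2$ with bounded level sets that satisfies Assumption 3.2 with $L=M=1$ and $\Delta\le2$, together with steps satisfying (1.3)–(1.4), such that $\|g_k\|>\epsilon$ for all $k\le\epsilon^{-2}/5$.

**Proof** Let $\psi$ vanish on $(-\infty,0]$, with $\psi''(t)=\min\{t,1\}$ for $t\ge0$. Put

$$f(\xi_1,\xi_2)=-\epsilon\xi_1+\psi(\xi_1-1/\epsilon)+\tfrac12\xi_2^2,\qquad x_1=(0,10\epsilon).$$

Then $L=M=1$, the level sets are bounded, and $\Delta\le1+\epsilon+50\epsilon^2\le2$.

Let $\chi_k=(-1)^{k-1}$. We show that, while $\xi_1\le1/\epsilon$, the steps can be chosen so that

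$$g_k=\epsilon(-1,\,10\chi_k),\qquad d_k=\epsilon(u_k,\,-\chi_kv_k),\qquad(u_k,v_k)\in[0.9,2]\times[8,10].$$

This holds for $k=1$. Take $\alpha_k=20/v_k$, which reverses the sign of $\xi_2$. Then $f$ decreases by $\alpha_ku_k\epsilon^2$, while

$$g_k^Td_k=-(u_k+10v_k)\epsilon^2,\qquad g_{k+1}^Td_k=(10v_k-u_k)\epsilon^2>0.$$

So both Wolfe conditions hold.

The cosine between $s_k$ and $y_k$ exceeds $0.9$, so the next direction is given by (2.2). Its denominator is $10(10v_k-u_k)\epsilon^2$, and

$$u_{k+1}=0.9+\frac{20u_k}{10v_k-u_k},\qquad v_{k+1}=11-\frac{20v_k}{10v_k-u_k}.$$

This map preserves $[0.9,2]\times[8,10]$, which completes the induction. Each step increases $\xi_1$ by $\alpha_ku_k\epsilon\le5\epsilon$, and the assertion follows. ∎
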